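# A short proof of uniform group membership consistency in generalized linear longitudinal models, under corrected identification conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof that maximum likelihood recovers all group labels in the model of Ando and Bai (2021), where each latent group has its own factors and each unit its own regression coefficients. The printed assumptions of their theorem need correction: with an intercept they cannot be met, and without one they do not identify the groups. I strengthen two identification conditions and show by examples that neither change can be omitted. Under the corrected conditions, with independent outcomes, known numbers of groups and factors, and bounded regressors and parameter space, the probability of misclassifying any of $N$ units observed for $T$ periods is at most $Ne^{-aT}$ for large $N$ and $T$, where $a>0$ is a constant. This sharpens their bound $o(1)+o(N/T^\tau)$. The only probabilistic tool is a Chernoff bound, applied twice.

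**Keywords:** Clustering; Exponential family; Factor models; Identification; Longitudinal data.

## 1 Introduction

Inference in panels with latent groups usually rests on a theorem saying that all units are classified correctly with high probability. Bonhomme and Manresa (2015) proved such a theorem for linear models with grouped time effects, and Ando and Bai (2016, 2017) treated linear models with group-specific factors. Liu et al. (2020) studied M-estimators with finite-dimensional group parameters. Dzemski and Okui (2021) gave a compact argument for group-specific means, and Chetverikov and Manresa (2022) analyzed a spectral classifier. Liu, Wang and Balzano (2026) bounded the fraction of points misclassified by the optimal $K$-subspaces clustering in a Gaussian model without regressors.

Ando and Bai (2021), henceforth AB, considered exponential families with group-specific factors and unit-specific slopes. Their main result, Theorem 3, asserts that under their Assumptions A–E,

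$$P(\hat g_i\neq g_i^0\text{ for some }i)=o(1)+o(N/T^\tau)\qquad\text{for every }\tau>0. \tag{1}$$

I do not prove (1) from A–E as printed, because it does not follow from them. Section 5 gives designs in which two different partitions satisfy A–E and generate the same distribution of the data. Two repairs suffice. The groups must remain separated after each unit's regressors are projected out, and AB's rank condition (D3) must survive the splitting of a group.

This paper makes three contributions. First, under these two conditions, independence, and a bounded parameter space, it proves (1) with the right side replaced by $Ne^{-aT}$. Second, the proof is short and self-contained. It needs no consistency of slopes or loadings, no preliminary average consistency of the labels, no mixing inequality, and no bound on a random matrix. AB's assumptions (B3), (C2) and (D4), and their requirement of distinct eigenvalues, are not used. Third, it shows that each repair is needed even when the other is made.

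The plan of first locating the group parameters and then examining one unit at a time is due to Bonhomme and Manresa (2015). So is the idea of a rank condition that holds under every regrouping; as I recall, Ando and Bai (2016) have a condition of this kind too. Liu, Wang and Balzano (2026) match estimated to true subspaces through such a condition. Bounding the average error of the natural parameters by a likelihood comparison is standard (Chen, Fernández-Val and Weidner (2021)). The union bound over sign vectors is familiar from the cut norm (Guédon and Vershynin (2016)). The simplification here is that both stages reduce to this one bound, which also handles the dependence of the estimated factors on the unit being classified.

All references to AB are to the main text of their working paper. I have not seen the supplement containing their proofs or compared the journal version.

Sections 2 and 3 define the model and the estimator. Section 4 states the assumptions and theorems, Section 5 gives the examples, and Section 6 concludes. The theorems are proved in Appendix A.

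## 2 Model

The outcome $y_{it}$, $i=1,\dots,N$, $t=1,\dots,T$, has density

$$\exp\{y_{it}\theta_{it}-\psi(\theta_{it})+c(y_{it})\},\qquad \theta_{it}=x_{it}'b_i+f_{t,g_i}'\lambda_i ,$$

from a nondegenerate exponential family. Here $x_{it}\in\mathbb R^p$, the label $g_i$ lies in $\{1,\dots,S\}$, and group $j$ has $r_j\ge1$ factors $f_{t,j}$. The numbers $p$, $S\geq2$ and $r_1,\dots,r_S$ are fixed and known, and $R=\sum_jr_j$. Stacking over time gives

$$\theta_i=X_ib_i+F_{g_i}\lambda_i\in\mathbb R^T.$$

A superscript $0$ marks true values. The true group $G_j=\{i:g_i^0=j\}$ has $N_j$ members, and $\varepsilon_{it}=y_{it}-\psi'(\theta^0_{it})$. As in AB, probabilities are conditional on the regressors and the true parameters.

For $u,v\in\mathbb R^T$, let $\langle u,v\rangle=u'v/T$. For a vector or matrix $A$ with $T$ rows, let $\|A\|^2=\operatorname{tr}(A'A)$ and $\|A\|_T^2=\|A\|^2/T$. Let $M_A$ be the orthogonal projection onto the complement of its column space. Call $F$ *normalized* if $F'F/T=I$. The extreme eigenvalues of a symmetric matrix are written $\mu_{\min}$ and $\mu_{\max}$.

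## 3 Estimation

The parameter space consists of all labels, slopes, loadings and normalized factors with

$$b_i\in\mathcal B,\qquad \|\lambda_i\|\le K_\lambda,\qquad \|f_{t,j}\|\le K_f ,$$

where $\mathcal B$ is a fixed compact set and the radii are fixed. AB place the parameters in unspecified compact sets. I use balls because their algorithm rotates factors and loadings. Their further normalization, that $\Lambda_j'\Lambda_j$ be diagonal for the loading matrix $\Lambda_j$, is then achieved by a rotation that changes neither fit nor labels.

The estimator is any maximizer over this space of $\sum_i\ell_i(\theta_i)$, where

$$\ell_i(\theta)=\frac1T\sum_{t=1}^T\{y_{it}\theta_t-\psi(\theta_t)\}.$$

Only two consequences of maximality are used:

$$\sum_i\ell_i(\hat\theta_i)\ge\sum_i\ell_i(\theta_i^0), \tag{2}$$

$$\ell_i(\hat\theta_i)\ge\ell_i(X_ib+\hat F_j\lambda)\quad\text{for all }i,\ j,\ b\in\mathcal B,\ \|\lambda\|\le K_\lambda. \tag{3}$$

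Group names are arbitrary. Among the renamings of the estimated groups that preserve the numbers of factors, choose one that minimizes

$$\rho=\max_j\|M_{\hat F_j}F_j^0\|_T .$$

## 4 Asymptotic properties

### 4.1 Assumptions

The constants below do not depend on $N$ or $T$.

**Assumption 1: Boundedness.** The regressors are uniformly bounded, and the true value belongs to the parameter space. All $\theta_{it}$ generated by that space lie in a compact interval $J$ in the interior of the natural parameter space.

**Assumption 2: Independence.** The $y_{it}$ are independent over $i$ and $t$.

**Assumption 3: Separation.** There is $\Delta>0$ such that, for all $i\in G_j$ and $k\ne j$,

$$\|M_{(X_i,F_k^0)}F_j^0\lambda_i^0\|_T\ge\Delta .$$

**Assumption 4: Rank condition.** For $I\subset G_j$, put

$$Q(I,F,A)=\frac1N\sum_{i\in I}\|M_{M_FX_i}A\lambda_i^0\|_T^2 .$$

There is $c_0>0$ with the following property. However a true group $G_j$ is divided into $S$ possibly empty parts, some part $I$ satisfies

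$$Q(I,F,A)\ge c_0\|A\|_T^2$$

for all $T\times r_j$ matrices $A$ and all normalized $F$ with $r_k$ columns, $k=1,\dots,S$.

**Remark 1.** Assumptions 1 and 2 correspond to the boundedness in AB's A, (B1) and (D1), and to their (C1). The condition on $J$ is automatic for the normal, binomial and Poisson families.

Assumption 3 is the first repair. It combines three of AB's requirements: factors of different groups are not perfectly correlated, loadings stay away from zero, and (D2). It holds if the loadings are bounded away from zero and the eigenvalue bound (D2) is imposed on $(X_i,F_j^0,F_k^0)$ instead of $(X_i,F_j^0)$.

Assumption 4 is the second repair. The matrix $E_i(F)$ in AB's (D3) equals $\lambda_i^0\lambda_i^{0\prime}\otimes M_{M_FX_i}$, with a generalized inverse where needed. For groups of size proportional to $N$, (D3) is therefore the inequality of Assumption 4 with $I=G_j$ and $k=j$.

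**Remark 2.** AB list an intercept among the regressors. If any nonzero $z$ is a column of every $X_i$, then $Q(I,F,M_Fzv')=0$ for all $v$, so (D3) cannot hold. Such regressors can be accommodated as follows. Collect them in a matrix $W$, add $W'F_j=0$ to the definition of the parameter space, and require Assumption 4 only for $F$ and $A$ orthogonal to $W$. The proofs are unchanged, since they use that assumption only with $F=\hat F_k$ and $A=M_{\hat F_k}F_j^0$.

### 4.2 Asymptotic results

"Large $N$ and $T$" means that $\min(N,T)$ exceeds a constant. No relative rate is imposed.

**Theorem 1: Consistency of the factor spaces.** *Under Assumptions 1–4, for every $\eta>0$ there is $a>0$ such that $P(\rho>\eta)\le e^{-aNT}$ for large $N$ and $T$.*

Once the factor spaces are nearly right, a unit can be misclassified only if its errors correlate with one of a small, nonrandom set of vectors. This gives the main result.

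**Theorem 2: Uniform consistency of group membership.** *Under Assumptions 1–4, there is $a>0$ such that, for large $N$ and $T$,*

$$\max_iP(\hat g_i\ne g_i^0)\le e^{-aT},\qquad\text{and hence}\qquad P(\hat g_i\ne g_i^0\text{ for some }i)\le Ne^{-aT}.$$

The first bound gives the conclusion of AB's Theorem 2. The second gives (1) without its $o(1)$ term, and it tends to zero whenever $\log N=o(T)$. If the design is random and the assumptions hold on an event of probability $1-o(1)$, conditioning gives $o(1)+Ne^{-aT}$.

## 5 Examples

### 5.1 When the rank condition holds

Assumption 4 is easy to check when the regressors have idiosyncratic variation.

**Proposition 1.** *Let Assumption 1 hold. Suppose that, for some matrix $U$ of bounded rank, the residuals $Z_i=M_UX_i$ satisfy*

$$\min_i\mu_{\min}(Z_i'Z_i/T)\ge c>0,\qquad \mu_{\max}\Big(\frac1{NT}\sum_iZ_iZ_i'\Big)\to0 .$$

*Then there is $c'>0$ such that, uniformly over $I\subset G_j$ and over $F$ and $A$ as in Assumption 4,*

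$$Q(I,F,A)\ge\Big\{c'\mu_{\min}\Big(\frac1N\sum_{i\in I}\lambda_i^0\lambda_i^{0\prime}\Big)-o(1)\Big\}\|A\|_T^2 .$$

The matrix $U$ may contain the true factors, so the regressors may be correlated with them.

Suppose also that each $N_j/N$ is bounded away from zero. Suppose further that, for some $\kappa>0$ and every unit vector $v$, at most $N_j/(2S)$ members of $G_j$ have $|v'\lambda_i^0|<\kappa$. The largest part of $G_j$ then has eigenvalue at least $\kappa^2N_j/(2SN)$, so Assumption 4 holds for large $N$ and $T$. For a one-factor group, it is enough that the loadings stay away from zero.

### 5.2 Why both repairs are needed

Take the normal or logit model with $p=1$, $S=2$, $\mathcal B=[-1,1]$ and $K_f=K_\lambda=2$. Let $T$ be a large power of two and $N=T/2$. Let $h_1,\dots,h_T$ be the columns of a Hadamard matrix, which are orthogonal and have entries $\pm1$. Unless stated otherwise, $X_i=h_{4+i}$ and $b_i^0=0$.

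**Example 1.** Divide the units into four equal blocks, on which $\theta_i^0$ equals $2h_1$, $h_2$, $h_3$ and $2h_4$, respectively. This array has two descriptions with $r_1=r_2=2$:

- Group 1 is blocks 1 and 2, group 2 is blocks 3 and 4, $F_1^0=(h_1,h_2)$ and $F_2^0=(h_4,h_3)$.
- Group 1 is blocks 1 and 3, group 2 is blocks 2 and 4, $F_1^0=(h_1,h_3)$ and $F_2^0=(h_4,h_2)$.

In both, half of each group has loading $(2,0)'$ and half has loading $(0,1)'$.

**Example 2.** Let $F_1^0=h_1$, $F_2^0=h_2$, and let all loadings equal one. Units $2,\dots,N/2$ are in group 1, and the later units are in group 2. Unit 1 has $X_1=h_2-h_1$ and $\theta_1^0=h_1$. It can be described as a member of group 1 with slope $0$, or as a member of group 2 with slope $-1$.

**Proposition 2.** *In each example, both descriptions satisfy AB's Assumptions A–E and Assumptions 1 and 2. Assumption 3 holds in Example 1, and Assumption 4 holds in Example 2. Yet in each example, any estimator returns a wrong partition with probability at least $1/2$ under one of the two descriptions.*

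The right side of (1) tends to zero here, so (1) does not follow from A–E, even with one of the two repairs added.

## 6 Concluding remarks

Under Assumptions 1–4, uniform consistency of the labels follows from two likelihood comparisons and one exponential inequality. The examples show that Assumptions 3 and 4 cannot simply be dropped, although weaker versions may suffice. The theorems do not cover an estimated number of groups or factors, and they do not guarantee that AB's iterative algorithm reaches an estimate satisfying (2).

## Appendix A: Proofs of the theorems

Let $K\ge1$ bound the norms of $x_{it}$ and of all admissible $b_i$, $\lambda_i$ and $f_{t,j}$. Put $D=2K^2(p+R+2)$.

Choose $c_1,c_2>0$ with $2c_1\le\psi''\le2c_2$ on $J$. For $\theta_i^0+d\in J^T$, Taylor's theorem gives

$$\langle\varepsilon_i,d\rangle-c_2\|d\|_T^2\ \le\ \ell_i(\theta_i^0+d)-\ell_i(\theta_i^0)\ \le\ \langle\varepsilon_i,d\rangle-c_1\|d\|_T^2 . \tag{4}$$

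Let $F$ and $H$ be normalized, with $r$ and $s$ columns. Then $\|M_FH\|_T^2=s-\|F'H/T\|^2$, so

$$\|M_FH\|_T^2-\|M_HF\|_T^2=s-r. \tag{5}$$

Also, for any $\lambda\in\mathbb R^s$,

$$H\lambda=F\tilde\lambda+M_FH\lambda,\qquad\text{where }\tilde\lambda=F'H\lambda/T\text{ and }\|\tilde\lambda\|\le\|\lambda\|. \tag{6}$$

**Lemma 1.** *For each $\delta>0$ there is $a_\delta>0$ with the following property. If $\varepsilon$ is a vector of $n$ distinct errors $\varepsilon_{it}$ and $V\subset[-D,D]^n$ is finite and nonrandom, then*

$$P\Big(\max_{v\in V}\varepsilon'v>\delta n\Big)\le|V|e^{-a_\delta n}.$$

*Proof.* Since $J$ is compact and interior, there are $s_0,C>0$ such that, for $|s|\le s_0$,

$$\log Ee^{s\varepsilon_{it}}=\psi(\theta_{it}^0+s)-\psi(\theta^0_{it})-s\psi'(\theta^0_{it})\le Cs^2 .$$

Take $s=\min\{s_0/D,\ \delta/(2CD^2)\}$. Independence and Markov's inequality give

$$P(\varepsilon'v>\delta n)\le e^{-s\delta n+Cs^2D^2n}\le e^{-s\delta n/2}.$$

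Sum over $v\in V$. ∎

### A.1 Proof of Theorem 1

We may assume $\eta<\min\{1,\Delta/(2K)\}$. Put $\delta=c_0c_1\eta^2$.

*Step 1: The average fit is good.* By (2) and (4),

$$\frac{c_1}N\sum_i\|\hat\theta_i-\theta_i^0\|_T^2\le\frac1{NT}\sum_{i,t}\varepsilon_{it}(\hat\theta_{it}-\theta_{it}^0). \tag{7}$$

Stack the factors of all groups into $f_t\in\mathbb R^R$, and pad each loading with zeros. Whatever the labels, $\hat\theta_{it}$ then has the form $x_{it}'b_i+f_t'\lambda_i$, with all coordinates of $b_i$, $f_t$ and $\lambda_i$ in $[-K,K]$.

The right side of (7) is affine in each of these $Np+(N+T)R$ coordinates separately. It is therefore at most its largest value at a corner of the cube. Each corner gives a nonrandom array $\theta-\theta^0$ with entries in $[-D,D]$. By Lemma 1, outside an event of probability at most

$$2^{Np+(N+T)R}e^{-a_\delta NT}\le e^{-a_\delta NT/2}\qquad(N,T\text{ large}),$$

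we have

$$\frac1N\sum_i\|\hat\theta_i-\theta_i^0\|_T^2\le c_0\eta^2 . \tag{8}$$

It remains to show that (8) implies $\rho\le\eta$.

*Step 2: Each true space is nearly contained in an estimated one.* The estimated labels divide $G_j$ into $S$ parts. Let $I=\{i\in G_j:\hat g_i=\sigma(j)\}$ be the part supplied by Assumption 4. Take $F=\hat F_{\sigma(j)}$ and $A=M_FF_j^0$. For $i\in I$, the projection $M_{(X_i,F)}=M_{M_FX_i}M_F$ annihilates both $\hat\theta_i$ and $X_ib_i^0$, so

$$M_{M_FX_i}A\lambda_i^0=M_{(X_i,F)}(\theta_i^0-\hat\theta_i).$$

Hence $c_0\|A\|_T^2\le Q(I,F,A)\le c_0\eta^2$ by (8). That is,

$$\|M_{\hat F_{\sigma(j)}}F_j^0\|_T\le\eta\qquad\text{for every }j. \tag{9}$$

*Step 3: The map $\sigma$ is a permutation.* Since $\eta<1$, (5) and (9) give $r_{\sigma(j)}\ge r_j$. Thus $r_j$ is constant along each cycle of $\sigma$.

Suppose $\sigma$ is not a permutation. Follow an index outside the cycles until it enters one. This yields $j\ne k$ with $\sigma(j)=\sigma(k)$ and $k$ on a cycle. The matrix $F=\hat F_{\sigma(k)}$ has $r_k$ columns, so $\|M_{F_k^0}F\|_T\le\eta$ by (5) and (9). Take any $i\in G_j$, which is nonempty by Assumption 4. By (6) and (9),

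$$\Delta\le\|M_{F_k^0}F_j^0\lambda_i^0\|_T\le\|M_{F_k^0}F\tilde\lambda\|_T+\|M_FF_j^0\lambda_i^0\|_T\le2K\eta<\Delta ,$$

a contradiction. So $\sigma$ is a permutation that preserves the numbers of factors, and (9) gives $\rho\le\eta$. ∎

### A.2 Proof of Theorem 2

Put $\delta=c_1\Delta^2/2$. Fix $\eta>0$, smaller than $1$ and $\Delta/K$, such that

$$c_1(\Delta-K\eta)^2-c_2K^2\eta^2>\delta,\qquad \eta\log(2e/\eta)<a_\delta/2 . \tag{10}$$

Fix $i\in G_j$, and suppose that $\rho\le\eta$ and $\hat g_i=k\ne j$.

*Step 1: Misclassification forces a large correlation.* By (5) and (6), we can write

$$F_j^0\lambda_i^0=\hat F_j\tilde\lambda+w_1,\qquad \hat F_k\hat\lambda_i=F_k^0\bar\lambda+w_2,$$

with $\|\tilde\lambda\|,\|\bar\lambda\|\le K_\lambda$ and $\|w_1\|_T,\|w_2\|_T\le K\eta$. These equations also show that the entries of $w_1$ and $w_2$ lie in $[-2K^2,2K^2]$.

The fit actually chosen is $\hat\theta_i=\theta_i^0+u+w_2$, where

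$$u=X_i(\hat b_i-b_i^0)+F_k^0\bar\lambda-F_j^0\lambda_i^0 .$$

Assumption 3 gives $\|u\|_T\ge\Delta$. The fit $X_ib_i^0+\hat F_j\tilde\lambda=\theta_i^0-w_1$ is a competitor in (3). With $w=w_1+w_2$, (3) and (4) give

$$0\le\ell_i(\theta_i^0+u+w_2)-\ell_i(\theta_i^0-w_1)\le\langle\varepsilon_i,u+w\rangle-c_1(\Delta-K\eta)^2+c_2K^2\eta^2 .$$

By (10), $\langle\varepsilon_i,u+w\rangle>\delta$.

*Step 2: Such a correlation is unlikely.* The vector $u$ is a combination of the $p+R$ nonrandom columns of $(X_i,F_1^0,\dots,F_S^0)$, with coefficients in $[-2K,2K]$. With $m=\lceil\eta T\rceil$, the vector $w$ satisfies

$$\max_t|w_t|\le4K^2,\qquad\sum_t|w_t|\le T\|w\|_T\le4K^2m .$$

Under these constraints, $\langle\varepsilon_i,u+w\rangle$ is maximized by taking each coefficient equal to $\pm2K$, and taking $w_t=\pm4K^2$ at the $m$ largest values of $|\varepsilon_{it}|$ and zero elsewhere.

Let $V_i$ be the set of all vectors $u+w$ in which the coefficients are $\pm2K$ and $w$ has exactly $m$ nonzero entries, each $\pm4K^2$. This set is nonrandom and lies in $[-D,D]^T$. Its size is at most

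$$2^{p+R}\,2^m\binom Tm\le2^{p+R}(2eT/m)^m=\exp\{T\eta\log(2e/\eta)+o(T)\}\le e^{a_\delta T/2}$$

for large $T$, by (10). Step 1 and Lemma 1 now give

$$P(\hat g_i\ne g_i^0)\le P(\rho>\eta)+P\Big(\max_{v\in V_i}\langle\varepsilon_i,v\rangle>\delta\Big)\le P(\rho>\eta)+e^{-a_\delta T/2}.$$

No constant depends on $i$. Theorem 1 yields the first bound, and summing over $i$ yields the second. ∎

## Appendix B: Proofs of the propositions

These results are not used in Appendix A.

**Proof of Proposition 1.** Let $\Pi$ project onto the column space of $(U,F,A)$, whose dimension is bounded. Uniformly in $F$ and $A$,

$$\frac1N\sum_i\|\Pi Z_i\|_T^2\le\operatorname{rank}(\Pi)\,\mu_{\max}\Big(\frac1{NT}\sum_iZ_iZ_i'\Big)=o(1).$$

Thus all but $o(N)$ units have $\|\Pi Z_i\|_T^2\le c/2$. For such a unit in $I$ and any $\beta$, put $\xi=A\lambda_i^0-M_FX_i\beta$. Since $\xi-\Pi\xi=-(Z_i-\Pi Z_i)\beta$, we have $\|\xi\|_T^2\ge(c/2)\|\beta\|^2$. Therefore

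$$\|A\lambda_i^0\|_T\le\|\xi\|_T+K\|\beta\|\le(1+K\sqrt{2/c})\,\|\xi\|_T .$$

The minimum of $\|\xi\|_T$ over $\beta$ is $\|M_{M_FX_i}A\lambda_i^0\|_T$. Square and sum over these units. The omitted units contribute at most $o(1)K^2\|A\|_T^2$ to $N^{-1}\sum_{i\in I}\|A\lambda_i^0\|_T^2$, which is at least $\mu_{\min}(N^{-1}\sum_{i\in I}\lambda_i^0\lambda_i^{0\prime})\|A\|_T^2$. The claim follows with $c'=(1+K\sqrt{2/c})^{-2}$. ∎

**Proof of Proposition 2.** We check AB's assumptions under each description.

*A, B, C, (D1) and E.* The factors are bounded, normalized, and orthogonal across groups. The loadings have norm one or two, and $\Lambda_j'\Lambda_j/N_j$ is $\operatorname{diag}(2,1/2)$ in Example 1 and $1$ in Example 2. The common components are bounded and nonrandom, and the errors are independent and normal or bounded, so the mixing and tail conditions hold. The regressors are bounded, and $N_j/N\to1/2$. Assumptions 1 and 2 hold as well.

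*(D2).* The matrix $(X_i,F_j^0)'(X_i,F_j^0)/T$ is the identity, except for unit 1 of Example 2. There its smallest eigenvalue is $(3-\sqrt5)/2$.

*(D3).* The $X_i$ are mutually orthogonal with $1\le\|X_i\|_T^2\le2$, so Proposition 1 applies with $U=0$. Taking $I=G_j$ gives (D3). In Example 2, taking the largest part gives Assumption 4. In Example 1, orthogonality gives Assumption 3 with $\Delta=1$.

*(D4).* Let $\Upsilon$ have rows $b_iX_i'$, $i\in G_j$, for arbitrary $b_i$. The condition asks for $\|M_{\Lambda_j}\Upsilon M_{F_j^0}\|^2\ge cT\sum_ib_i^2$ with a fixed $c>0$. In both examples, the rows of $\Upsilon M_{F_j^0}$ are orthogonal with squared norms $Tb_i^2$. The left side is therefore $T\sum_ib_i^2(M_{\Lambda_j})_{ii}$. Since $(M_{\Lambda_j})_{ii}\ge1-4/N$, we may take $c=1/2$.

Finally, the two descriptions give the same distribution of the data but different partitions. The events that an estimator returns the first partition and the second are disjoint, so one of them has probability at most $1/2$. ∎
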